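# Limits of Fast Kernels for Subset Tree Matching

Claude

*Autonomous unpublished manuscript*

Kernels that match whole subtrees can be evaluated in linear time for any weighting by size, and they allow prediction at a cost independent of the number of support vectors. In this paper we determine which size weights let such guarantees extend to *subset trees*, for ordered trees of bounded degree over a fixed alphabet. Under an almost-everywhere form of the Orthogonal Vectors hypothesis, exact evaluation needs essentially quadratic time as soon as infinitely many weights are nonzero.

For relative error there is a sharp threshold. On binary trees, a classifier can be compressed to a size polynomial in that of a single tree if and only if fragments with $k$ productions have weight at most $4^{-k}2^{O(k^{1/3})}$. This is unconditional. Under the same hypothesis as above, this criterion also decides whether prediction is possible in polynomial time independent of the number of support vectors.

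## 1 Introduction

Tree kernels compare two trees by a weighted count of the fragments they share. Vishwanathan and Smola (2004) showed that when the fragments are whole subtrees, the weights hardly matter. The kernel takes linear time, and a classifier can be evaluated in time linear in its argument, given memory linear in the support vectors. For the richer subset trees of Collins and Duffy (2001) they remark, without proof, that quadratic time is required.

Much work has gone into avoiding this cost. Moschitti (2006) obtained good average behavior on parse trees. Rieck et al. (2010) restrict the labels at which fragments may start, and Zanzotto and Dell'Arciprete (2012) use random embeddings. Kimura and Kashima (2012) recover linear time for vertical paths. We know of no earlier lower bound for the subset tree kernel, nor of a subquadratic algorithm with a worst-case relative error guarantee.

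The closest lower bounds concern other problems. Abboud et al. (2018) treat isomorphism of unordered subtrees, and Backurs et al. (2017) treat Gaussian kernels whose bandwidth changes with the input size. Alman et al. (2020) classify kernels on Euclidean points.

We fix an arbitrary sequence $w_k\ge0$, the weight of a fragment with $k$ productions. For trees with at most $b$ children per node, put

$$\lambda_b=\frac{(b-1)^{b-1}}{b^b},\qquad \bar w_k=\frac{w_k}{\lambda_b^k},\qquad \theta=\limsup_{k\to\infty}\frac{\log\max(1,\bar w_k)}{k^{1/3}}. \tag{1}$$

Our results for trees of size $n$ and $M$ support vectors are as follows.

- Exact evaluation takes linear time if $w$ has finite support. Otherwise it needs time $n^{2-o(1)}$.
- If $\theta<\infty$, evaluation and prediction with constant relative error take time and memory $n^{1+O(\theta^{3/2})+o(1)}$, whatever $M$ is.
- For large $\theta$, memory $n^{\Omega(\theta^{3/2})}$ is necessary, so the exponent has the right order. For $\theta=\infty$, no polynomial in $n$ suffices.
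- If $\theta=\infty$, approximation within any polynomial factor needs time $n^{2-o(1)}$. No polynomial preprocessing then gives prediction time $M^{1-\delta}\mathrm{poly}(n)$.

The memory bounds are unconditional. The time lower bounds assume that Orthogonal Vectors is hard at all large input sizes. For the usual weights $w_k=\lambda^k$ the standard hypothesis suffices. On binary trees the cost of approximation then jumps from linear to quadratic as $\lambda$ passes $1/4$.

The cube root has a short explanation. There are roughly $\lambda_b^{-k}$ shapes of size $k$, and most have height about $\sqrt k$ (Flajolet and Odlyzko, 1982). A tree with $n$ nodes has room for only about $\log n$ full levels. The fraction of shapes that fit into it is therefore about $2^{-k/\log^2n}$, and this loss is polynomial in $n$ when $k$ is about $\log^3n$. A similar balance gives the cube root in the work of Kesten (1978) on branching Brownian motion.

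**Outline of the Paper** Section 2 defines the kernels and the computational problems. Section 3 counts the shapes that fit into a small tree. Section 4 proves the lower bounds for a single kernel value. Section 5 gives the algorithm and the lower bounds for prediction, and Section 6 concludes.

## 2 Kernels

### 2.1 Subset Tree Kernels

Fix $b\ge2$ and a finite alphabet containing $0,1,2,3$. Trees are rooted, ordered and labeled, and each node has at most $b$ children. The *production* at an internal node consists of its label and the sequence of labels of its children. Logarithms are binary unless a base is shown.

An *address* is a string $s\in\{1,\dots,b\}^*$. We write $us$ for the node reached from $u$ by following $s$. A *shape* is a finite, nonempty, prefix-closed set of addresses. The shape $F$ *fits* at $u$ if $us$ is an internal node for every $s\in F$. The shape together with these productions is a *subset tree*, or *fragment*, of size $|F|$.

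We say that $F$ *matches* at $(u,v)$ if it fits at both nodes and gives the same fragment. The kernel is

$$K(T,T')=\sum_{u\in T,\ v\in T'}\Delta(u,v),\qquad \Delta(u,v)=\sum_{F\text{ matches at }(u,v)}w_{|F|}. \tag{2}$$

The weights are nonnegative rationals, not all zero, and $w_k$ is computable in time polynomial in $k$. *Geometric weights* $w_k=\lambda^k$ with $\lambda>0$ give the kernel of Collins and Duffy. Implied constants may depend on $b$, $w$ and the alphabet.

The *mass* of a tree $x$ is

$$\mu(x)=\sum_{v\in x}\ \sum_{F\text{ fits at }v}w_{|F|}.$$

It does not depend on the labels, and $K(x,x)\ge\mu(x)$.

For a shape $S$, let $S_i=\{s:is\in S\}$. Summing over the shapes contained in $S$ gives

$$\Phi_S(t):=\sum_{F\subseteq S}t^{|F|}=t\prod_{i=1}^b\bigl(1+\Phi_{S_i}(t)\bigr),\qquad \Phi_\emptyset=0. \tag{3}$$

The shapes that match at $(u,v)$ are exactly those contained in the largest matching shape. Hence (3) computes $\Delta$ and $\mu$ in polynomial time.

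We will need to *join* lists of trees. Suppose the trees $T_i$ avoid the label 3 and the trees $x_j$ avoid the label 2. Connect the $T_i$ by a binary tree of new nodes labeled 2, and the $x_j$ by one of new nodes labeled 3. The new productions match nothing on the other side, so the two resulting trees have kernel value $\sum_{i,j}K(T_i,x_j)$.

### 2.2 Predictors

Given support vectors $T_1,\dots,T_M$ and real coefficients $\alpha_i$, write

$$f(x)=\sum_i\alpha_iK(T_i,x),\qquad f_+(x)=\sum_i|\alpha_i|K(T_i,x).$$

An *$\varepsilon$-predictor* is a randomized data structure built from the support vectors and coefficients. For each fixed $x$, it returns $f(x)\pm\varepsilon f_+(x)$ with probability at least $2/3$. It has no further access to the support vectors.

For nonnegative coefficients this is relative error. All our lower bounds have $\alpha_i=1$. In upper bounds, coefficients and their sums occupy one word and are handled at unit cost.

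### 2.3 Orthogonal Vectors

An instance of Orthogonal Vectors (OV) consists of $y_1,\dots,y_N,y'_1,\dots,y'_N\in\{0,1\}^d$, where $d=\lceil c\log N\rceil$. The question is whether $\langle y_i,y'_j\rangle=0$ for some $i,j$.

The *OV hypothesis* says that for every $\delta>0$ there is a $c$ for which no bounded-error algorithm solves OV in time $O(N^{2-\delta})$. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005). Unlike the 3SUM and APSP hypotheses (Alman and Vassilevska Williams, 2026), it remains open to our knowledge.

The *almost-everywhere OV hypothesis* also excludes algorithms that work only for infinitely many $N$. We need this form because an arbitrary weight sequence may be large only at very sparse sizes.

We use the following protocol, which is Theorem 3.1 of Rubinstein (2018) with its parameter set to a large constant.

**Rubinstein's protocol.** *For every $\zeta>0$ there is an integer $Q$ such that, for all large $d$, the following polynomial-time protocol exists. Alice holds $y\in\{0,1\}^d$ and receives a proof $m$ of at most $\zeta d$ bits. Bob holds $y'\in\{0,1\}^d$. They share a uniformly random string $r$, and Bob sends a message in $\{1,\dots,Q\}$ determined by $y'$ and $r$. If $\langle y,y'\rangle=0$, some proof makes Alice accept for every $r$. Otherwise, for every proof, she rejects with probability at least $1/2$.*

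## 3 Counting Shapes

### 3.1 Shapes in a Small Tree

The generating function of all shapes diverges beyond $\lambda_b$. Inside a tree of size $n$ we can go slightly further.

**Lemma 1**
*Let $|S|\le n$ and $\tau=1/(2b(1+\log_bn)^2)$. Then $\Phi_S((1+\tau)\lambda_b)\le1$. In particular, there are at most $\lambda_b^{-k}$ shapes of size $k$.*

**Proof** Let $\lambda=(1+\tau)\lambda_b$, and for real $m\ge1$ define

$$\psi(m)=\frac1{b-1}\left(b-\frac1{1+\log_bm}\right).$$

This function is concave, with $\psi(1)=1$ and $1\le\psi\le2$. We show by induction that $1+\Phi_S(\lambda)\le\psi(m)$, where $m=(b-1)|S|+1$. The empty set gives equality.

For nonempty $S$, the numbers $m_i=(b-1)|S_i|+1$ sum to $m$. Put $h=\log_bm$, so that $1\le h\le1+\log_bn$. By (3), the arithmetic-geometric mean inequality and concavity,

$$\Phi_S(\lambda)\le\lambda\,\psi(m/b)^b=\frac{1+\tau}{b-1}\left(1-\frac1{bh}\right)^b.$$

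Since $\tau\le1/(2bh^2)$,

$$(1+\tau)\left(1-\frac1{bh}\right)^b\le1-\frac1h+\frac{b-1}{2bh^2}+\tau\le1-\frac1h+\frac1{2h^2}\le1-\frac1{h+1}.$$

Thus $1+\Phi_S(\lambda)\le\psi(m)$. For the last assertion, let $S$ be the union of all shapes of size $k$. ■

### 3.2 Shallow Shapes

Next we show that many shapes are shallow, and that this stays true after random damage. Whenever a size $k$ is under discussion, we write $L=\lceil k^{1/3}\rceil$.

**Lemma 2**
*There is an integer $C$, depending only on $b$, with the following property. Fix integers $q\ge1$ and $B\ge0$, and let $k$ be sufficiently large. Delete every address independently with probability $\rho\le B/L^2$. With probability at least $4/5$, at least*

$$\lambda_b^{-k}\,2^{-C(q^{4/3}+B)L}$$

*shapes of size $k$ have at most $H=\lceil Cq^{-2/3}L\rceil$ levels and contain no deleted address.*

**Proof** Implied constants in this proof depend only on $b$.

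The *profile* of a shape is its sequence of level widths $z_0=1,z_1,\dots,z_h$, and we set $z_{h+1}=0$. The number of shapes with profile $z$ is $\nu(z)=\prod_i\binom{bz_i}{z_{i+1}}$.

Let $\pi_i$ be the probability that a binomial variable with parameters $bz_i$ and $1/b$ equals $z_{i+1}$. If the widths sum to $k$, multiplying out gives

$$\prod_{i=0}^h\pi_i=(b-1)\lambda_b^k\,\nu(z). \tag{4}$$

We also use the standard estimate

$$\pi_i\ge(2bz_i)^{-1/2}\exp\bigl(-2(z_{i+1}-z_i)^2/z_i\bigr). \tag{5}$$

It follows from the entropy lower bound on binomial coefficients, since relative entropy is at most the $\chi^2$ divergence.

**Step 1: a family of profiles.** Choose a power of two $r_0\in[64q,128q)$. Let $R$ be the largest of $r_0,r_0+q,r_0+2q,\dots$ with $R^3\le qk/2$. Every profile starts with the widths $1,2,4,\dots,r_0^2$. The remaining levels are assigned the *radii*

$$r_0,\ r_0+q,\ \dots,\ R-q,\ \underbrace{R,\dots,R}_{g},\ R-q,\ \dots,\ r_0,$$

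and a level of radius $r$ provisionally has width $r^2$. Take $g$ maximal such that the total width is at most $k$.

The two slopes contribute at most $2R^3/(3q)\le k/3$. Hence $R/q\le g=O(R/q)$ for large $k$, and there are $O(q^{-2/3}L)$ levels. Fewer than $R^2$ nodes are missing from the total. Distribute them in a fixed way over the $g$ middle levels, at most $qR$ to each.

Now add an integer from $[-r,r]$ to each level of radius $r$, subject to these integers summing to zero. Let $\mathcal P$ be the resulting set of profiles. A sum of independent uniform variables on symmetric integer intervals is symmetric and unimodal, so zero is a most likely value. With the product taken over all levels that have a radius,

$$|\mathcal P|\ge\frac{\prod(2r+1)}{2k+1}. \tag{6}$$

A level of radius $r$ has width in $[r^2-r,\ r^2+(q+1)r]$. Apart from the initial doublings and the final step to zero, every step therefore satisfies

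$$|z_{i+1}-z_i|\le5qr+3q^2\le6q\sqrt{z_i}\le z_i/10. \tag{7}$$

By (5), such a step has $\pi_i\ge e^{-72q^2}/(2\sqrt b\,r)$. The exceptional steps contribute a positive factor bounded below independently of $k$, and this factor exceeds $2^{-L}$ for large $k$.

When we combine (4) and (6), the factors $r$ cancel, leaving a loss of $2^{O(q^2)}$ per level. So every $z\in\mathcal P$ satisfies

$$|\mathcal P|\,\nu(z)\ge\lambda_b^{-k}\,2^{-O(q^{4/3}L)}. \tag{8}$$

**Step 2: deletions.** Draw $z\in\mathcal P$ uniformly and grow a shape from the root. Given level $i<h$, inspect its $bz_i$ children, and let $d_i$ be the number that are deleted. Choose $z_{i+1}$ of the others uniformly. We declare failure in any of these cases:

- the root, or a child inspected during the initial doublings, is deleted;
- $d_i>z_i/2$ at a later step;
- $\sum_id_i>20bBL$.

Each step inspects new addresses. The first case has probability $o(1)$. By Markov's inequality the second has probability at most $2b\rho$ per level, hence $o(1)$ in total. The third has probability at most $1/20$, since $\mathbb E\sum_id_i\le\rho bk\le bBL$.

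The failure probability is thus at most $1/10$. So with probability at least $4/5$, the deleted set is such that the process succeeds with conditional probability at least $1/2$. Fix such a set.

At the later steps of a successful run, (7) gives

$$\binom{bz_i-d_i}{z_{i+1}}\Big/\binom{bz_i}{z_{i+1}}=\prod_{j<d_i}\frac{bz_i-z_{i+1}-j}{bz_i-j}\ge5^{-d_i}.$$

A given shape with profile $z$ is therefore the result of a successful run with probability at most $5^{20bBL}/(|\mathcal P|\nu(z))$. These probabilities sum to at least $1/2$, and (8) gives the stated number of shapes. ■

## 4 Weights and Kernels

### 4.1 Exact Evaluation

**Theorem 3**
*If $w$ has finite support, $K$ can be computed in linear time. Otherwise, under the almost-everywhere OV hypothesis, it cannot be computed in time $O(n^{2-\delta})$ on trees of size $n$, for any $\delta>0$. If all $w_k$ are positive, the OV hypothesis suffices.*

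**Proof** With finite support, only a constant number of fragments have nonzero weight, and we can count their occurrences directly.

Now suppose the support is infinite. Given an OV instance, let $k=\lceil\log^3N\rceil$. This takes every large integer value, so $w_k>0$ for infinitely many $N$. Fix a large $N$ of this kind.

Let $N_i$ be the number of input pairs with inner product $i$. Let $W$ be the linear functional on polynomials with $W(t^j)=w_j$. Consider the numbers

$$\sum_{i=0}^dN_i\,W\bigl(t^\ell(1+t)^{ri}\bigr),\qquad1\le r\le d+1,\quad k-d^2\le\ell\le k+3d^2. \tag{9}$$

Since $N$ is large, $\ell\ge\max(2,rd)$ throughout this range.

**Claim 1** *Each number in (9) is obtained from four kernel values on trees of size $O(Nk)$.*

Given a vector, repeat each coordinate $r$ times. Build a path $u_1,\dots,u_{\ell+1}$ of first children, and give each $u_j$ with $j\le\ell$ a second child. That child receives two leaf children if $j\le rd$ and the $j$-th coordinate is 1. Otherwise it is a leaf. Label $u_1$ and $u_{\ell+1}$ with 1 and all other nodes with 0.

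Compare the trees of $y$ and $y'$. Relabeling $u_1$ with 2 in the tree of $y$ removes exactly the matches that use the production at $u_1$. Relabeling $u_{\ell+1}$ with 2 removes exactly those that use the production at $u_\ell$. Inclusion and exclusion over the four choices isolates the matches that use both.

Such a match pairs the two roots, because no other internal node has label 1. It contains $u_1,\dots,u_\ell$, together with any subset of the $r\langle y,y'\rangle$ second children that are internal in both trees. Their total weight is $W(t^\ell(1+t)^{r\langle y,y'\rangle})$. Joining the trees of each list proves the claim.

**Claim 2** *The numbers (9) determine $N_0,\dots,N_d$.*

Otherwise there is a nonzero real polynomial $P$ of degree at most $d$ such that $P_r(t)=P((1+t)^r)$ satisfies $W(t^\ell P_r)=0$ for all $r,\ell$ in (9). Let $D$ be the greatest common divisor of $P_1,\dots,P_{d+1}$. Its degree is at most $d$.

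Let $t_0$ be a complex root of $D$, and put $\xi=1+t_0$. All of $\xi,\xi^2,\dots,\xi^{d+1}$ are roots of $P$, so two of them coincide. Thus $t_0$ is a root of $1+t$, or of $(1+t)^j-1$ for some $1\le j\le d$. These polynomials are monic and have nonnegative coefficients.

Take one such factor for each root of $D$, counted with multiplicity. Their product $E$ is a monic multiple of $D$ with nonnegative coefficients and degree $e\le d^2$.

Write $E=\sum_rU_rP_r$. After reducing $U_r$ modulo $P_1$ for $r\ge2$ and adjusting $U_1$, every $U_r$ has degree at most $3d^2$. Hence $t^{k-e}E$ is a linear combination of the polynomials $t^\ell P_r$ in the range of (9), and $W(t^{k-e}E)=0$. But nonnegativity gives $W(t^{k-e}E)\ge w_k>0$. This contradiction proves the claim.

The linear system (9) has polylogarithmic size and entries of polylogarithmic bit length. Solving it yields $N_0$. An $O(n^{2-\delta})$ kernel algorithm with $\delta<1$ would therefore solve OV in time $N^{2-\delta+o(1)}$ for every $c$, at all large $N$ with $w_k>0$. ■

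### 4.2 Peaks

The proof above relies on cancellation and does not tolerate much error. To treat approximation, we look for sizes that outweigh all much smaller ones. Call $k$ an *$A$-peak* if

$$\bar w_k\ge2^{AL}\max\Bigl(1,\ \max_{j\le k/8}\bar w_j\Bigr).$$

**Lemma 4**
*If $0<A<\infty$ and $3A\le\theta$, there are infinitely many $A$-peaks. For geometric weights with $\lambda>\lambda_b$, every large $k$ is an $A$-peak.*

**Proof** Let $\theta<\infty$. Infinitely many $k$ have $\log\bar w_k\ge0.9\,\theta k^{1/3}$. For large $k$, all $j\le k/8$ have $\log\max(1,\bar w_j)\le0.55\,\theta k^{1/3}$. The difference eventually exceeds $AL$.

If $\theta=\infty$, take $k$ at which the ratio in (1) reaches a new maximum $a\ge4A$. Then $\log\bar w_k=ak^{1/3}$, while $\log\max(1,\bar w_j)\le ak^{1/3}/2$ for $j\le k/8$. The geometric case is immediate. ■

Our hard instances are *prunings* of the complete $b$-ary tree of depth $H$, with $H$ as in Lemma 2. Nodes are identified with their addresses, and each deleted node is turned into a leaf. A pruning has at most $n=b^{H+1}$ nodes.

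Call a pruning $x$ *heavy* if $\mu(x)\ge2^{-AL/2}\bar w_k$. Counting only shapes at the root, Lemma 2 shows that a random pruning is heavy with probability at least $4/5$, provided that

$$C(q^{4/3}+B)\le A/2. \tag{10}$$

**Lemma 5**
*Let $k$ be an $A$-peak. Let $x$ be a fixed heavy pruning with random labels, and let $T$ be a random labeled pruning. Suppose that for all addresses $u,v$, every shape $F$ matches at $u$ in $T$ and $v$ in $x$ with probability at most $2^{-\gamma|F|}$, where $\gamma>0$. Then*

$$\mathbb E\,K(T,x)\le\bigl(n^2k\,2^{-AL/2}+n\,2^{-\gamma k/8}\bigr)\mu(x). \tag{11}$$

**Proof** By Lemma 1, shapes of size $j$ contribute at most $\bar w_j$ for each pair of nodes. Sizes up to $k/8$ thus contribute at most $n^2k2^{-AL}\bar w_k$, which gives the first term because $x$ is heavy.

A larger shape that fits at $v$ matches at an expected number of at most $n2^{-\gamma k/8}$ nodes $u$. Summing with weights over $v$ and the shapes gives the second term. ■

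### 4.3 Approximate Evaluation

We now place independent runs of Rubinstein's protocol at random nodes. They are sparse enough to keep the trees heavy, yet a fragment of size $k$ meets many of them. Enumerating proofs is the method of Abboud et al. (2017). Random labels suppress shifted matches, as random strings do in Rubinstein's reduction to edit distance.

**Lemma 6**
*Let $\theta=\infty$, and fix $c,G>0$ and $0<\eta<1$. A randomized algorithm maps an OV instance, in time $N^{1+O(\eta)}$, to trees $x_j$ and $T_{m,i}$, the masses $\mu(x_j)$, and a set $J$ of indices with $\mu(x_j)>0$. Here $i,j\le N$, and $m$ takes at most $N^\eta$ values. Each tree has labels in $\{0,1\}$ and at most $N^\eta$ nodes. For infinitely many $N$:*

1. *If an orthogonal pair exists, then with probability at least $4/5$ some $m$, $i$ and $j\in J$ satisfy $K(T_{m,i},x_j)\ge\mu(x_j)$.*
2. *Otherwise, with probability at least $1-1/N$, all $m$, $i$ and $j\in J$ satisfy $K(T_{m,i},x_j)\le N^{-G}\mu(x_j)$.*

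*The constant in $O(\eta)$ does not depend on $c$ or $G$. For geometric weights the conclusions hold for all large $N$.*

**Proof** Use the protocol with proofs of at most $\eta\log N$ bits and a constant number $Q$ of messages. Take $q=1$ and $k=\lceil(\eta'\log N)^3\rceil$, where $\eta'>0$ is small enough that $n\le N^\eta$. Put $\rho=B/L^2$ and $\gamma=\rho/(2Q)$.

We have $2^L\ge N^{\eta'}$, and $\gamma k/8\ge BL/(32Q)$ for large $N$. So we can choose a constant $B$, and then an even constant $A$, such that (10) holds and the bracket in (11) is at most $N^{-G-4}$. Since $k$ takes every large value, Lemma 4 makes it an $A$-peak for infinitely many $N$. For geometric weights this holds for all large $N$.

Give every address $s$ of length at most $H$ an independent uniform label in $\{0,1\}$. Independently, *mark* $s$ with probability $\rho$, and draw a random string $r_s$ and a uniform message $o_s\in\{1,\dots,Q\}$. All trees share these choices.

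- For $x_j$, delete each marked $s$ at which $o_s$ differs from Bob's message on $(y'_j,r_s)$.
- For $T_{m,i}$, delete each marked $s$ at which Alice rejects on $(y_i,m,r_s,o_s)$.

Compute the masses by (3), and let $J$ index the heavy trees $x_j$. The deletions in one $x_j$ are independent and have probability $\rho(1-1/Q)$. Hence each $j$ belongs to $J$ with probability at least $4/5$.

**Claim 1** Let $\langle y_i,y'_j\rangle=0$, and let $m$ be the valid proof. Alice never rejects Bob's true message, so every address deleted for $T_{m,i}$ is also deleted for $x_j$. Every fragment of $x_j$ thus occurs at the same address of $T_{m,i}$, and $K(T_{m,i},x_j)\ge\mu(x_j)$.

**Claim 2** Fix $m,i,j$. Condition on the set of addresses deleted for $x_j$, and suppose that $x_j$ is heavy. We verify the hypothesis of Lemma 5 for a shape $F$ that fits at $v$.

First let $u=v$. An address is marked, carries Bob's true message and is rejected by Alice with unconditional probability at least $\rho/(2Q)=\gamma$. This event implies that the address is not deleted for $x_j$, so conditioning on that only raises its probability. Different addresses remain independent. Therefore $F$ matches with probability at most $(1-\gamma)^{|F|}\le2^{-\gamma|F|}$.

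Now let $u\ne v$. A match requires equal labels at $us$ and $vs$ for all $s\in F$. In the graph with edges $us\to vs$, all in-degrees and out-degrees are at most one, so any cycle would be directed. If $|u|\ne|v|$, depth changes monotonically along edges. If $|u|=|v|$, no head is a tail. The graph is thus a forest with $|F|$ edges, and the equalities hold with probability $2^{-|F|}\le2^{-\gamma|F|}$.

By Lemma 5 and Markov's inequality, $K(T_{m,i},x_j)>N^{-G}\mu(x_j)$ has probability at most $N^{-4}$. There are at most $N^3$ triples. ■

**Theorem 7**
*Let $\theta=\infty$, and fix $\delta>0$ and $p\ge1$. Under the almost-everywhere OV hypothesis, no randomized algorithm approximates $K$ within a factor $n^p$ in time $O(n^{2-\delta})$ on trees of size $n$. For geometric weights with $\lambda>\lambda_b$, the OV hypothesis suffices.*

**Proof** Assume $\delta<1$, and apply Lemma 6 with $G=4p+3$. Group the trees $x_j$ with $j\in J$ by $e=\lfloor\log\mu(x_j)\rfloor$. The masses are rationals with $N^{O(\eta)}$ bits, so there are $N^{O(\eta)}$ groups.

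For each $m$ and each group, join the trees $T_{m,i}$ and join the trees of the group. The two results have at most $2N^{1+\eta}\le N^2$ nodes. Estimate their kernel value by the median of $O(\log N)$ runs.

In case 1 of the lemma, some value is at least $2^e$, so its estimate is at least $2^eN^{-2p}$. In case 2, every value is at most $2^{e+1}N^{2-G}$, so every estimate is at most $2^{e+1}N^{-2p-1}$. This decides OV with error $1/5+o(1)$ in time $N^{2-\delta+O(\eta)}$. A small $\eta$, chosen independently of $c$, contradicts the hypothesis. ■

## 5 Prediction

### 5.1 Prediction by Sampling

When $\theta$ is finite, no single pair of nodes can contribute too much. The coverage estimator of Karp and Luby (1983) then applies. Put $\kappa=\sqrt{2b}/\log b$.

**Theorem 8**
*Let $\theta<a<\infty$ and $0<\varepsilon<1$, and let all trees have at most $n$ nodes. There is an $\varepsilon$-predictor whose memory and query time are*

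$$O\bigl(n^{1+\kappa a^{3/2}}\varepsilon^{-2}\,\mathrm{polylog}(n/\varepsilon)\bigr),$$

*independently of $M$. It is built within this time plus time linear in the input. For geometric weights with $\lambda\le\lambda_b$, the bound improves to $O(n/\varepsilon^2)$ words and arithmetic operations. Taking $M=1$ gives the same bounds for approximating one kernel value.*

**Proof** For some constant $D$ we have $\bar w_k\le D2^{ak^{1/3}}$ for all $k$. Take $\tau$ from Lemma 1. Since $1+\tau\ge2^\tau$, that lemma gives

$$\Delta(u,v)\le D\max_k2^{ak^{1/3}-\tau k}\le D\,2^{a^{3/2}/\sqrt\tau}=:Z=O\bigl(n^{\kappa a^{3/2}}\bigr). \tag{12}$$

The second inequality holds because the exponent is positive only when $k^{1/3}<\sqrt{a/\tau}$.

Let $k_0$ be the least size with $w_{k_0}>0$, and call the fragments of size $k_0$ *seeds*. There are $O(1)$ distinct seeds. Let $\chi(u,v)$ count the seeds rooted at both $u$ and $v$. Then $\Delta\ge w_{k_0}\chi$, and $\Delta=0$ whenever $\chi=0$.

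The argument for (12) also shows that sizes above some $k_1=O(\log^3(2n/\varepsilon))$, with $k_1\ge k_0$, contribute at most $\varepsilon w_{k_0}/2$ to $\Delta$. Let $\tilde\Delta$ omit these sizes. This changes $f(x)$ by at most $\varepsilon f_+(x)/2$. One value of $\tilde\Delta$ takes time $n\,\mathrm{polylog}(n/\varepsilon)$, by (3) truncated at degree $k_1$.

For each seed $\sigma$, give its occurrences in $T_i$ the weight $|\alpha_i|$, and store their total weight $V_\sigma$ over all $i$. If $V_\sigma>0$, draw $R=\lceil12Z/(w_{k_0}\varepsilon^2)\rceil$ occurrences independently, in proportion to weight. Store the subtree and the sign of the coefficient for each draw. This uses $O(Rn)$ words.

Given $x$, list the $O(n)$ pairs $(v,\sigma)$ with $\sigma$ rooted at $v$, and let $V$ be the sum of their values $V_\sigma$. If $V=0$, return zero. Otherwise run $R$ trials. Trial $j$ chooses $(v,\sigma)$ with probability $V_\sigma/V$ and takes the $j$-th stored occurrence of $\sigma$, say at $u\in T_i$. It returns

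$$Y=V\,\mathrm{sign}(\alpha_i)\,\tilde\Delta(u,v)/\chi(u,v).$$

The trials are independent, and $\mathbb EY$ is the truncated value of $f(x)$. Moreover $|Y|\le VZ$, $\mathbb E|Y|\le f_+(x)$ and $Vw_{k_0}\le f_+(x)$. Hence $\mathbb EY^2\le(Z/w_{k_0})f_+(x)^2$. By Chebyshev's inequality, the average of the trials is within $\varepsilon f_+(x)/2$ of its mean with probability at least $2/3$.

For geometric weights with $\lambda\le\lambda_b$, Lemma 1 allows $Z=1$. Evaluating (3) at $t=\lambda$ then computes $\Delta$ in $O(n)$ operations without truncation. ■

### 5.2 Memory

The power $3/2$ in Theorem 8 cannot be lowered. The next bound needs no complexity assumption and allows unlimited computation. Its last step is the standard argument for the index problem (Kremer et al., 1999).

**Theorem 9**
*There are $\theta_0,\kappa'>0$, depending only on $b$, with the following property. Let $a$ be finite with $\theta_0\le a\le\theta$. For infinitely many $n$, every $\frac12$-predictor for $M=\lfloor n^{\kappa'a^{3/2}}\rfloor$ support vectors needs $\Omega(M)$ bits in the worst case. This holds with two labels, unit coefficients, and trees of at most $n$ nodes.*

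**Proof** Put $A=a/3$, $B=0$ and $q=\lfloor(A/(2C))^{3/4}\rfloor$. For large $\theta_0$ we have $q\ge1$, and (10) holds. Let $k$ be a large $A$-peak, given by Lemma 4. The complete tree of depth $H$ is then heavy. Call its mass $\mu$.

The bound $n=b^{H+1}$ satisfies $\log n=O(L/\sqrt A)$, with a constant depending only on $b$. Two independent uniform $\{0,1\}$-labelings of the complete tree satisfy Lemma 5 with $\gamma=1$. For large $\theta_0$ and large $k$, their expected kernel value is at most $2^{-AL/4}\mu$. Choose $\kappa'$ small enough that $M\le2^{AL/4}/1000$.

Draw independent labelings $T_{i,0},T_{i,1}$ for $i\le M$, and independent uniform bits $\beta_1,\dots,\beta_M$. Build the predictor for the support vectors $T_{i,\beta_i}$, and query it at $T_{i,1}$.

If $\beta_i=1$, the true value is at least $\mu$. If $\beta_i=0$, the query is independent of all support vectors. The true value then has mean at most $\mu/1000$, so it is at most $\mu/10$ with probability at least $0.99$. Comparing the answer with $\mu/4$ therefore recovers $\beta_i$ with probability at least $0.66$.

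The bits are independent of each other and of the $2M$ labelings. Conditionally on the labelings, Fano's inequality shows that the stored data carries at least $(1-h_2(0.66))M=\Omega(M)$ bits of information about them. Here $h_2$ is the binary entropy. ■

By Theorems 8 and 9, $\frac12$-predictors with memory polynomial in $n$ exist if and only if $\theta<\infty$. This is the condition $w_k\le\lambda_b^k2^{O(k^{1/3})}$.

### 5.3 Time

**Theorem 10**
*Assume the almost-everywhere OV hypothesis, and fix $\delta>0$ and $p\ge1$. Consider data structures for $M$ support vectors with unit coefficients and trees of at most $n$ nodes, with preprocessing time $O((Mn)^p)$ and query time $O(M^{1-\delta}n^p)$.*

1. *If $w$ has infinite support, none of them returns $f(x)$ exactly.*
2. *If $\theta=\infty$, none of them approximates $f(x)$ within a factor $(Mn)^p$.*

*For geometric weights the OV hypothesis suffices.*

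**Proof** Assume $\delta<1$. In the reductions of Section 4, replace joining by the usual splitting into blocks. Divide the first list of trees into blocks of $M=\lceil N^{1/(2p)}\rceil$, padding the last block with single nodes. Build $O(\log N)$ independent structures for each block, query them at every tree of the second list, and take medians.

For the first assertion, summing the answers gives the kernel values needed for (9).

For the second, use Lemma 6 with $G=4p+3$ and repeat this for each $m$. If an orthogonal pair exists, some answer at an $x_j$ with $j\in J$ is at least $N^{-2p}\mu(x_j)$. Otherwise all such answers are at most $N^{2p+1-G}\mu(x_j)$, which is smaller.

In both cases the total time is $N^{O(\eta)}\bigl(N^{3/2}+N^{2-\delta/(2p)}\bigr)$. Since $\eta$ can be made small independently of $c$, this contradicts the hypothesis. ■

For geometric weights, $\theta=0$ when $\lambda\le\lambda_b$ and $\theta=\infty$ otherwise. Theorems 3 and 7 to 10 therefore give the following.

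**Corollary 11**
*Consider the Collins–Duffy kernel with a fixed rational decay $\lambda>0$, on trees with at most $b$ children per node.*

1. *Under the OV hypothesis, exact evaluation needs time $n^{2-o(1)}$ for every $\lambda$.*
2. *If $\lambda\le\lambda_b$, evaluation with relative error $\varepsilon$ and $\varepsilon$-prediction take $O(n/\varepsilon^2)$ arithmetic operations and words.*
3. *If $\lambda>\lambda_b$, no $\frac12$-predictor has memory polynomial in $n$. Under the OV hypothesis, approximation within any polynomial factor needs time $n^{2-o(1)}$, and polynomial preprocessing cannot give prediction time $M^{1-\delta}\mathrm{poly}(n)$.*

## 6 Conclusion

The freedom to choose weights, which costs nothing for subtrees, is limited for subset trees. Under the almost-everywhere OV hypothesis, exact linear time extends to weights of finite support and no further. With relative error, independence of the number of support vectors extends exactly to the weights $w_k\le\lambda_b^k2^{O(k^{1/3})}$. For memory this holds unconditionally.

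The lower bounds concern worst-case kernel expansions, which need not arise from training on natural data. They do not address additive error for the normalized kernel. The cost of approximating a single kernel value also remains open for $0<\theta<\infty$. Theorem 8 is subquadratic when $\kappa\theta^{3/2}<1$, and we do not know whether every finite $\theta$ admits a subquadratic algorithm.
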